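# Abstraction Pathologies In Random Markov Decision Processes With Large Branching Factor

Claude

*Autonomous unpublished manuscript*

**Abstract:** A bounded-parameter abstraction of an MDP merges states into blocks and returns an upper and a lower bound on the value function. Tagorti, Scherrer, Buffet and Hoffmann built a five-state example in which every split of a block makes these bounds worse. We show that harmful refinement is typical, and we determine the accuracy at which refinement stops paying off. We consider random MDPs with $n$ states, a fixed number of actions, a fixed discount rate $\gamma$, state rewards spread uniformly over $[0,1]$, and $b$ equally weighted random successors per state and action, where $b\to\infty$ and $n\ge b$. Fix $\theta\in(0,1)$. With probability tending to one, the least mean gap between the bounds, over *all* abstractions with at most $(1-\theta)n$ blocks, is

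$$(1+o(1))\,\frac{9}{5(1-\gamma)}\left(\frac{\gamma^2\ln b}{6b}\right)^{1/3}.$$

This value is reached with $O((b/\ln b)^{1/3})$ blocks, however large $n$ is. Any abstraction in the same range that puts $\theta n$ states into blocks of size at most $n/b$ has a gap bounded away from zero at almost every state. Moreover, some abstraction with $o(n)$ blocks has a strictly smaller mean gap than each of its proper refinements in that range.

**Keywords:** Abstractions, Bounded-parameter Markov Decision Processes, Random MDPs, Lower bounds.

## 1 Introduction

In deterministic planning, the accuracy of an abstraction is limited only by the memory one is willing to spend, since splitting a block of states never weakens the resulting heuristic. For Markov Decision Processes (MDPs), the corresponding tool is the bounded-parameter abstraction of Dean *et al.* (1997) and Givan *et al.* (2000). It records the range of each reward and transition probability over a block, and derives an optimistic and a pessimistic value. The difference between the two is the *gap*.

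Tagorti *et al.* (2013) discovered that refinement can increase the gap. In their example, every way of splitting one block in two does so. They asked whether splitting more blocks at once helps, and whether an improving refinement can always be found without going all the way to the original MDP. They also left open whether the phenomenon is more than an oddity. Their example rests on an exact coincidence between transition probabilities, so one could hope that a typical MDP behaves better.

We test this hope on a simple random model. There are $n$ states, whose rewards are evenly spread over $[0,1]$ and do not depend on the action. Each action leads from each state to $b$ random successors of equal weight. The number of actions and the discount rate are fixed, $b$ tends to infinity, and $n\ge b$ is arbitrary. This covers dense MDPs as well as extremely sparse ones.

A rough calculation suggests what to expect. If the states are sorted by reward into $k$ equal blocks, the reward intervals have width $1/k$. But each of the $k$ probability intervals leaving a block has width at least about $(kb)^{-1/2}$, and these widths add up to $\sqrt{k/b}$. Refinement should therefore become harmful at about $k=b^{1/3}$. This calculation says nothing about a partition chosen *after* seeing the MDP, which can group states with similar transitions and can use blocks of very different sizes. When $n$ is much larger than $b$, that freedom is considerable.

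We prove that it does not remove the pathology. The following statements hold with probability tending to one, simultaneously for all abstractions with at most $(1-\theta)n$ blocks, where $\theta>0$ is any fixed constant. Some such restriction is needed, since the identity abstraction has no gap.

- If $\theta n$ states lie in blocks of size at most $n/k$, with $k\ge b^{1/3}$, then the gap is $\Omega(\min\{1,\sqrt{k/b}\})$ at almost every state (Theorem 1).
- The least mean gap is asymptotic to an explicit constant times $(\ln b/b)^{1/3}$, and $O((b/\ln b)^{1/3})$ blocks suffice to reach it (Theorem 2).
- There is an abstraction with $o(n)$ blocks from which any number of splits, up to a total of $(1-\theta)n$ blocks, strictly increases the mean gap (Corollary 1).

Section 2 gives the definitions and two basic estimates. Section 3 treats fine abstractions, and Section 4 determines the optimal gap. We then discuss related work.

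## 2 Markov Decision Processes and Abstractions

An MDP has states $S=\{1,\dots,n\}$, a set $A$ of $m$ actions, transition probabilities $p(s,a,s')$, rewards $R:S\to[0,1]$, and a discount rate $\gamma\in(0,1)$. We put $H=1/(1-\gamma)$ and $p(s,a,U)=\sum_{s'\in U}p(s,a,s')$. The optimal value function is $V^*$.

For a vector $q$ and a function $f$, we write $qf=\sum_x q(x)f(x)$. The uniform distribution on $S$ is $\mu$. We call $\mu(U)$ the *mass* of $U$, and we set $\|f\|=\mu|f|$. When a policy $\pi:S\to A$ is understood, we write $p_s=p(s,\pi(s),\cdot)$ and $Pf(s)=p_sf$.

### 2.1 Bounded-parameter MDPs

An abstraction $\alpha$ is a partition of $S$ into blocks, and $[s]$ is the block of $s$. A *refinement* of $\alpha$ is obtained by splitting blocks, and it is *proper* if it differs from $\alpha$. Functions on blocks are also regarded as functions on states.

**Definition 1.** *For blocks $C,B$ and an action $a$, let*

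$$p^{\updownarrow}(C,a,B)=\Big[\min_{s\in C}p(s,a,B),\ \max_{s\in C}p(s,a,B)\Big].$$

*Let $Q(C,a)$ be the set of probability vectors $q$ on the blocks with $q(B)\in p^{\updownarrow}(C,a,B)$ for all $B$. The value bounds of $\alpha$ are the unique solutions of*

$$V^+(C)=\max_CR+\gamma\max_a\max_{q\in Q(C,a)}qV^+,\qquad V^-(C)=\min_CR+\gamma\max_a\min_{q\in Q(C,a)}qV^-.$$

*The gap is $G_\alpha=V^+-V^-$, and the mean gap is $\bar G_\alpha=\mu G_\alpha$.*

These bounds satisfy $0\le V^-\le V^*\le V^+\le H$ (Dean *et al.*, 1997; Tagorti *et al.*, 2013, Theorem 1). We drop the index $\alpha$ when it is clear. A *pessimistic policy* chooses in each block one action that attains the maximum in the equation for $V^-$.

The next proposition converts room inside the probability intervals into a gap. For weights $r_B\ge0$ and a function $f$ on blocks, put

$$\Delta_r(f)=\min_{\lambda\in\mathbb R}\sum_B r_B\,|f(B)-\lambda|.$$

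**Proposition 1.** *Let $\pi$ be a pessimistic policy, $C$ a block, and $q\in Q(C,\pi(C))$. Suppose that both numbers $q(B)\pm r_B$ lie in $p^{\updownarrow}(C,\pi(C),B)$ for every $B$. Then*

$$G(C)\ \ge\ \max_CR-\min_CR+\gamma\big(qG+\Delta_r(V^+)+\Delta_r(V^-)\big).$$

*Proof.* Given $f$, let $\lambda$ be a median of $f$ for the weights $r$. Put $h(B)=r_B\operatorname{sign}(f(B)-\lambda)$ where $f(B)\ne\lambda$. Since $\lambda$ is a median, the remaining values $h(B)\in[-r_B,r_B]$ can be chosen so that $\sum_Bh(B)=0$. Then $q\pm h\in Q(C,\pi(C))$ and $hf=\Delta_r(f)$. Taking $f=V^+$ and $f=V^-$ in turn gives

$$V^+(C)\ge\max_CR+\gamma\big(qV^++\Delta_r(V^+)\big),\qquad V^-(C)\le\min_CR+\gamma\big(qV^--\Delta_r(V^-)\big).$$

Subtract the second inequality from the first. □

### 2.2 Random MDPs

**Definition 2.** *The random MDP $M(n,b)$ has rewards $R(s)=s/n$. For each pair $(s,a)$ we make $b$ uniform draws from $S$, all independent, and $p(s,a,s')$ is the fraction of these draws equal to $s'$.*

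From now on the MDP is $M(n,b)$. The parameters $m$ and $\gamma$ are fixed, $b\to\infty$, and $n=n(b)\ge b$ is arbitrary. *With high probability* (w.h.p.) means with probability tending to one. Asymptotic estimates may depend on fixed parameters, but they are uniform in $n$, in the abstraction and in the state. A statement that holds w.h.p. for every fixed positive value of a parameter also holds when that parameter tends to zero slowly enough, and we use this without further comment.

We need two standard inequalities (Boucheron *et al.*, 2013) and two facts about Poisson variables.

- *Bounded differences.* If $Z$ is a function of $N$ independent variables, and changing one of them changes $Z$ by at most $d$, then $\Pr(Z-\mathbb EZ\ge x)\le\exp(-2x^2/(Nd^2))$.
- *Bernstein's inequality.* A binomial variable $X$ of mean $\nu$ satisfies $\Pr(|X-\nu|\ge x)\le2\exp(-x^2/(2\nu+x))$.
- *Poissonization.* For disjoint sets $U_j$, any event concerning the counts $b\,p(s,a,U_j)$ has probability at most $3\sqrt b$ times its probability for independent Poisson counts of means $b\mu(U_j)$. To see this, add the complement of the sets and condition the total count to equal $b$, an event of probability at least $1/(3\sqrt b)$.
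- *Poisson atoms.* By Stirling's formula at the mode $\lfloor\nu\rfloor\ge\nu/2$, a Poisson variable of mean $\nu\ge1$ has no atom above $(\pi\nu)^{-1/2}$. As $\nu\to\infty$, the same formula shows that its atom at $\nu+x\sqrt\nu$ is $(2\pi\nu)^{-1/2}e^{-x^2/2+o(1)}$ when $|x|=o(\nu^{1/6})$.

Our first use of these tools shows that one transition nearly averages any bounded function.

**Proposition 2.** *W.h.p., every policy and every $f:S\to[0,H]$ satisfy $\|Pf-\mu f\|\le Hb^{-2/5}$.*

*Proof.* Fix a policy, a set $U$ and signs $e_s=\pm1$. The centred quantity $\frac1n\sum_se_s(p_s(U)-\mu(U))$ depends on $nb$ draws, each of which changes it by at most $1/(nb)$. It exceeds $b^{-2/5}$ with probability at most $\exp(-2nb^{1/5})$. There are only $(4m)^n$ choices, so w.h.p. $\|P\mathbf 1_U-\mu(U)\|\le b^{-2/5}$ for all policies and all $U$. Now write $f=\int_0^H\mathbf 1_{\{f>u\}}\,du$. □

We record two inequalities for later use. For an optimal policy we have $V^*=R+\gamma PV^*$. With the constant $v=\gamma\mu V^*$, Proposition 2 therefore gives, for every abstraction,

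$$\|V^\pm-R-v\|\le\bar G+o(1).\tag{1}$$

Also, the rewards in a block $C$ span at least $\mu(C)-1/n$. Proposition 1 with $q=p_s$ and $r=0$ thus gives, for a pessimistic policy,

$$G(s)\ge\mu([s])-1/n+\gamma PG(s).\tag{2}$$

## 3 Fine Abstractions

We first show that transitions into small blocks cannot be made to agree, however the states are grouped. The proof compares the number of groupings with the probability that one of them succeeds.

**Proposition 3.** *Fix $\delta\in(0,1)$. W.h.p. the following holds for every policy and every positive integer $L$ with $K:=n/L\ge b^{1/3}$. Let $\mathcal B$ be a family of disjoint sets of size at most $L$ and of total mass at least $\delta$. Let $T$ be a nonempty set of at most $K$ states, and let $\rho:S\setminus T\to T$ be any map. Then all but at most $\delta n$ states $s\in S\setminus T$ satisfy*

$$\sum_{B\in\mathcal B}|p_s(B)-p_{\rho(s)}(B)|\ \ge\ \frac{\delta}{256}\min\{1,\sqrt{K/b}\}.\tag{3}$$

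*Proof.* Put $K'=\min\{K,b\}$ if $K\le b^2$, and $K'=K$ otherwise. Greedily merge the members of $\mathcal B$ into sets $U_1,\dots,U_J$ of mass between $1/K'$ and $2/K'$, discarding a remainder of mass below $1/K'$. This can only decrease the sum in (3). The union $U$ of the new sets has mass at least $\delta/2$, and $\delta K'/4\le J\le K$.

For a given $L$, the number of choices of the policy, $T$, $\rho$ and $(U_j)$ is at most

$$m^n\,2^n\,K^n\,(K+1)^n\le K^{3n}.$$

Fix one choice and condition on the draws of the states in $T$. For each $s\notin T$ we define an event $E_s$, determined by the draws of $s$, of probability at most $K^{-10/\delta}$.

*Case $K\le b^2$.* Let $E_s$ be the event that (3) fails for the sets $U_j$. Replace the counts of $s$ by independent Poisson variables, whose means are $\nu_j\ge b/K'\ge1$. The $j$-th variable is within $\sqrt{\nu_j}/8$ of the corresponding count of $\rho(s)$ with probability at most

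$$(\sqrt{\nu_j}/4+1)(\pi\nu_j)^{-1/2}<3/4.$$

By bounded differences, at least $J/8$ of the variables are farther away than this, except with probability $e^{-J/32}$. In that case the sum in (3) is at least

$$\frac J8\cdot\frac{\sqrt{b/K'}}{8b}\ \ge\ \frac\delta{256}\sqrt{K'/b}.$$

Hence $\Pr(E_s)\le3\sqrt b\exp(-\delta b^{1/3}/128)\le K^{-10/\delta}$ for large $b$.

*Case $K>b^2$.* The sets $U_j$ that receive a draw of $\rho(s)$ have total mass at most $2b/K\le2K^{-1/2}$. Let $E_s$ be the event that at least $\delta b/8$ draws of $s$ fall in these sets. For large $b$,

$$\Pr(E_s)\le2^b(2K^{-1/2})^{\delta b/8}\le K^{-10/\delta}.$$

If $E_s$ does not occur and $p_s(U)\ge\delta/4$, the sum in (3) is at least $\delta/8$. By Proposition 2, which covers all sets $U$ at once, $p_s(U)\ge\delta/4$ holds for all but $o(n)$ states.

In both cases the events $E_s$ are conditionally independent. The probability that at least $\delta n/2$ of them occur is at most $2^nK^{-5n}$. Summing over all choices and all $L$ gives at most $n(2b^{-2/3})^n=o(1)$. □

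To apply this to a partition with blocks of many different sizes, we choose a threshold $L$ with two properties. Enough states lie in blocks of size at most $L$, and these supply the targets. Enough states share blocks of size at least $L$, and these supply the sources.

**Theorem 1.** *Fix $\theta\in(0,1)$. There is $c=c(\theta,\gamma)>0$ such that w.h.p. the following holds in $M(n,b)$ for every $k\ge b^{1/3}$. If an abstraction $\alpha$ has at most $(1-\theta)n$ blocks, and at least $\theta n$ states lie in blocks of size at most $n/k$, then*

$$G_\alpha(s)\ge c\min\{1,\sqrt{k/b}\}\quad\text{for all but }o(n)\text{ states }s.$$

*Proof.* Use a pessimistic policy, and put $d=\min\{1,\sqrt{k/b}\}\ge b^{-1/3}$. We first prove that $\bar G\ge c_1d$ for some $c_1=c_1(\theta,\gamma)>0$. For this we may assume $\bar G\le\theta^2/400$.

Let $L$ be the least integer such that the blocks of size at most $L$ contain at least $\theta n/2$ states, and let $U$ be their union. Then $K=n/L\ge k$.

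*Sources.* There are at most $K$ blocks of size at least $L$. Choose a representative in each, and let $T$ be the set of representatives. Call the other states of these blocks *sources*. We have $\sum_B(|B|-1)\ge\theta n$, and the blocks of size below $L$ contribute less than $\theta n/2$ to this sum. So there are at least $\theta n/2$ sources. Let $\rho$ send each source to its representative, and extend $\rho$ arbitrarily to $S\setminus T$.

*Targets.* Let $U_-$ and $U_+$ consist of the $\lceil\theta n/8\rceil$ smallest and the $\lceil\theta n/8\rceil$ largest states of $U$. Rewards in $U_+$ exceed those in $U_-$ by at least $\theta/5$. Call a state *accurate* if $|V^--R-v|\le\theta/20$ there. By (1) and Markov's inequality, the inaccurate states have mass at most $\delta:=\theta/16$.

Let $\mathcal B_\pm$ be the family of blocks that contain an accurate state of $U_\pm$. Each family has mass at least $\delta$, and its blocks have size at most $L$. The values of $V^-$ on $\mathcal B_+$ exceed those on $\mathcal B_-$ by at least $\theta/10$. Thus every real $\lambda$ is at distance at least $\theta/20$ from all the values on one of the two families.

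*The gap.* By Proposition 3, at least $(\theta/2-2\delta)n=3\theta n/8$ sources $s$ satisfy (3) for both families. For such a source, apply Proposition 1 with

$$q(B)=\tfrac12\big(p_s(B)+p_{\rho(s)}(B)\big),\qquad r_B=\tfrac12\big|p_s(B)-p_{\rho(s)}(B)\big|.$$

This is allowed because $s$ and $\rho(s)$ lie in the same block. We obtain

$$G(s)\ge\gamma\Delta_r(V^-)\ge\gamma\cdot\frac\theta{20}\cdot\frac{\delta d}{512},$$

which proves $\bar G\ge c_1d$.

Finally, (2) gives $G\ge\gamma PG$, and Proposition 2 gives $\|PG-\bar G\|\le Hb^{-2/5}=o(\bar G)$. Hence $G(s)\ge\gamma\bar G/2$ for all but $o(n)$ states. □

## 4 Optimal Abstractions

We now determine the least mean gap. Put

$$\varepsilon=\Big(\frac{\ln b}{b}\Big)^{1/3},\qquad\kappa=\frac{9H}{5}\Big(\frac{\gamma^2}{6}\Big)^{1/3}.$$

**Theorem 2.** *Fix $\theta\in(0,1)$. W.h.p., in $M(n,b)$:*

1. *every abstraction $\alpha$ with at most $(1-\theta)n$ blocks has $\bar G_\alpha\ge(\kappa-o(1))\varepsilon$;*
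2. *some abstraction $\alpha$ with $O(1/\varepsilon)$ blocks has $\bar G_\alpha\le(\kappa+o(1))\varepsilon$.*

The two parts are proved in Sections 4.1 and 4.2.

### 4.1 Lower bound

Call a set *regular* if its mass lies between $b^{-1/3}/\ln b$ and $b^{-1/3}\ln b$. A good abstraction consists almost entirely of regular blocks.

**Proposition 4.** *Fix $\theta\in(0,1)$. W.h.p., in every abstraction with at most $(1-\theta)n$ blocks and $\bar G\le2\kappa\varepsilon$, the regular blocks have total mass $1-o(1)$.*

*Proof.* By (2), the blocks of mass above $b^{-1/3}\ln b$ have total mass $O((\ln b)^{-2/3})$. Suppose that the blocks of mass below $b^{-1/3}/\ln b$ had total mass at least $\theta'$, for a fixed $\theta'\in(0,\theta]$. Theorem 1, applied with $\theta'$ and $k=b^{1/3}\ln b$, would give $\bar G=\Omega(b^{-1/3}\sqrt{\ln b})$. This exceeds $2\kappa\varepsilon$ for large $b$. □

Write $\sigma_B=\sqrt{\mu(B)/b}$. For a fixed set $B$, this bounds the standard deviation of $p_s(B)$. We show next that almost all intervals between regular blocks extend by nearly $\sqrt{(2/3)\ln b}$ such units in both directions.

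**Proposition 5.** *Fix $\xi\in(0,1/3)$ and put $t=\sqrt{2\xi\ln b}$. W.h.p. the following holds for every abstraction and every policy $\pi$ that is constant on its blocks. For all but $o(n)$ of the states $s$ in regular blocks, the condition*

$$[\,p_s(B)-t\sigma_B,\ p_s(B)+t\sigma_B\,]\subseteq p^{\updownarrow}([s],\pi(s),B)\tag{4}$$

*holds for all regular blocks $B$ outside a family of total mass $o(1)$.*

*Proof.* Choose $\xi<\xi'<\xi''<1/3$. Put $t'=\sqrt{2\xi'\ln b}$ and $K=b^{1/3}\ln b$.

Fix a policy and a family $\mathcal B$ of disjoint regular sets, so that $|\mathcal B|\le K$. A *box* assigns to each $B\in\mathcal B$ a closed interval with endpoints in $\{0,1/b,\dots,1\}$. Call $B$ *narrow* in the box if its interval does not contain $[\mu(B)-t'\sigma_B,\ \mu(B)+t'\sigma_B]$. Call the box *thin* if at least $b^{\xi''}$ sets are narrow in it.

Fix also a list of at most $K$ thin boxes. Since $K^2\le b\le n$, the total number of choices made is at most

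$$m^n(K+1)^n\big((b+1)^{2K}+1\big)^K=\exp(O(n\ln b)).$$

Call a state $s$ *exceptional* if $(p_s(B))_{B\in\mathcal B}$ lies in a listed box, or if

$$Z_s:=\sum_{B\in\mathcal B}\mu(B)\,\frac{|p_s(B)-\mu(B)|}{\sigma_B}>2.$$

We bound the probability of each possibility. The interval of a narrow set $B$ misses one of the two tails that begin at $\mu(B)\pm t'\sigma_B$. For a Poisson count of mean $b\mu(B)=b^{2/3+o(1)}$, each of these tails has probability at least $b^{-\xi'-o(1)}$, as one sees by summing the atoms with $t'\le|x|\le t'+1$ on the relevant side. By Poissonization, the first possibility has probability at most

$$3\sqrt b\,K\exp\big(-b^{\xi''-\xi'-o(1)}\big).$$

For the second, we have $\mathbb EZ_s\le1$, and one draw changes $Z_s$ by at most $2\max_B\sigma_B$. Bounded differences give

$$\Pr(Z_s>2)\le\exp\big(-b^{1/3}/(2\ln b)\big).$$

So there is a fixed $\zeta>0$ such that each state is exceptional with probability at most $\exp(-b^{2\zeta})$, independently of the others. The probability of at least $nb^{-\zeta}$ exceptional states is at most $2^n\exp(-nb^\zeta)$. A union bound shows that w.h.p. every choice has only $o(n)$ exceptional states.

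Now take an abstraction and a policy as in the statement. Let $\mathcal B$ be the family of regular blocks. Each regular block $C$ defines the box $(p^{\updownarrow}(C,\pi(C),B))_{B\in\mathcal B}$, and we list those that are thin. Let $s$ be a non-exceptional state in a regular block. Since $p_s$ lies in the box of $[s]$, this box is not thin. Its narrow sets therefore have total mass at most $b^{\xi''-1/3}\ln b=o(1)$. Since $Z_s\le2$, the sets with $|p_s(B)-\mu(B)|>(t'-t)\sigma_B$ have total mass at most $2/(t'-t)=o(1)$. Every other regular block satisfies (4). □

*Proof of Theorem 2, part 1.* We may assume $\bar G\le2\kappa\varepsilon$. Use a pessimistic policy, and fix $\xi\in(0,1/3)$ and $\Lambda>1$. Define two functions on $S$, both constant on blocks, by

$$y(s)=\mu([s])/\varepsilon,\qquad g=\min\{y^{-1/2},\Lambda\}.$$

Since $\varepsilon^3=\ln b/b$, we have

$$t\sigma_B=\sqrt{2\xi}\,\varepsilon\,\mu(B)\,y(B)^{-1/2}\ \ge\ \sqrt{2\xi}\,\varepsilon\,\mu(B)\,g(B).$$

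By Propositions 4 and 5, all but $o(n)$ states $s$ satisfy (4) on a family of blocks whose union $Y_s$ has mass $1-o(1)$. For such a state, apply Proposition 1 with $q=p_s$, with $r_B=\sqrt{2\xi}\,\varepsilon\mu(B)g(B)$ for $B\subseteq Y_s$, and with $r_B=0$ otherwise. Then

$$\Delta_r(V^\pm)=\sqrt{2\xi}\,\varepsilon\,\min_\lambda\mu\big(\mathbf 1_{Y_s}\,g\,|V^\pm-\lambda|\big).$$

By (1) and $g\le\Lambda$, replacing $V^\pm$ by $R+v$ changes this minimum by $o(1)$. After absorbing $v$ into $\lambda$, the minimum is attained in $[0,1]$. Removing $\mathbf 1_{Y_s}$ then changes it by another $o(1)$. Hence

$$\Delta_r(V^\pm)\ge\sqrt{2\xi}\,\varepsilon\,\big(\mu(g|R-\lambda_0|)-o(1)\big),$$

where $\lambda_0\in[0,1]$ minimizes $\mu(g|R-\lambda|)$ and does not depend on $s$.

For the remaining $o(n)$ states we use (2). Average over all states, noting that $\mu PG\ge\bar G-o(\varepsilon)$ by Proposition 2 and that $1/n=o(\varepsilon)$. With $\varphi=\gamma\sqrt{2\xi}\,|R-\lambda_0|$, we get

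$$(1-\gamma)\,\bar G/\varepsilon\ \ge\ \mu(y+2\varphi g)-o(1).$$

The inequality of arithmetic and geometric means gives $u+2\varphi u^{-1/2}\ge3\varphi^{2/3}$ for all $u>0$. Taking $u=\max\{y,\Lambda^{-2}\}$ yields $y+2\varphi g\ge3\varphi^{2/3}-\Lambda^{-2}$. Moreover,

$$\mu\big(|R-\lambda_0|^{2/3}\big)=\tfrac35\big(\lambda_0^{5/3}+(1-\lambda_0)^{5/3}\big)+o(1)\ \ge\ \tfrac35\,4^{-1/3}-o(1).$$

Therefore

$$(1-\gamma)\,\bar G/\varepsilon\ \ge\ \tfrac95\,(\xi\gamma^2/2)^{1/3}-\Lambda^{-2}-o(1).$$

Let $\xi\uparrow1/3$ and $\Lambda\to\infty$. □

### 4.2 Upper bound

The equality case above tells us which block sizes to use. Cutting $S$ into reward intervals of these sizes is not enough, however. When $n$ is huge, every interval contains states with extremely unusual transitions, and these states determine the probability intervals. We separate them in two stages. Mildly unusual states stay sorted by reward, and the very unusual ones share a single block.

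*Proof of Theorem 2, part 2.* Fix $\eta\in(0,1/12)$, and put

$$\xi=\tfrac13+2\eta,\qquad t=\sqrt{2\xi\ln b},\qquad\beta=b^{-\eta}.$$

*Step 1: reward intervals.* For $x\in[0,1]$, let

$$\varphi(x)=\gamma\sqrt{2/3}\,\big|x-\tfrac12\big|,\qquad y(x)=\varphi(x)^{2/3}+\eta.$$

Cut $[0,1]$ into $J=\lceil\varepsilon^{-1}\int_0^1y^{-1}\rceil$ intervals on which $y^{-1}$ has equal integrals. Let $x_j$ be the midpoint of the $j$-th interval, and let $I_j$ be the set of states whose reward lies in it. Since $y$ is continuous and positive,

$$\mu_j:=\mu(I_j)=(1+o(1))\,\varepsilon\,y(x_j).$$

Since $\varphi^{-2/3}$ is integrable, $J=O(1/\varepsilon)$ with a constant independent of $\eta$. Put $\sigma_j=\sqrt{\mu_j/b}$. Then

$$\sigma_j=b^{-2/3+o(1)},\qquad\sum_j\sigma_j=O\big(\varepsilon/\sqrt{\ln b}\big).\tag{5}$$

*Step 2: mildly unusual states.* Let $D$ be the set of states $s$ with $|p(s,a,I_j)-\mu_j|>t\sigma_j$ for some $a$ and $j$. By Bernstein's inequality, each state belongs to $D$ with probability at most $2mJb^{-\xi+o(1)}=b^{-2\eta+o(1)}$. These events are independent, and $\beta|I_j|\ge\sqrt b$. A second application of Bernstein's inequality shows that w.h.p.

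$$\mu(I_j\cap D)\le\beta\mu_j\quad\text{for all }j.\tag{6}$$

*Step 3: very unusual states.* Let $W_0$ be the set of states $s$ that violate, for some $a$ and $j$, one of the conditions

$$|p(s,a,I_j)-\mu_j|\le\sigma_j\ln b,\qquad|p(s,a,I_j\cap D)-\mu(I_j\cap D)|\le\sigma_j.\tag{7}$$

The first condition fails with probability $\exp(-\Omega(\ln^2b))$.

For the second, reveal for every draw only the interval in which it falls. This determines $D$, while the positions of the draws inside their intervals remain independent and uniform. Suppose that (6) and the first condition hold. The count $b\,p(s,a,I_j\cap D)$ is then conditionally binomial. Its mean is at most $2\beta b\mu_j$, and lies within $\beta b\sigma_j\ln b=o(b\sigma_j)$ of $b\mu(I_j\cap D)$. Bernstein's inequality with $x=b\sigma_j/2$ shows that the second condition fails with probability $\exp(-\Omega(b^\eta))$. By Markov's inequality, w.h.p. $|W_0|\le nb^{-3}$.

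Separating $W_0$ could disturb states that have many successors in it, so we enlarge it first. Start with $W=W_0$. As long as some state outside $W$ has at least four of its $mb$ draws in $W$, add that state to $W$.

W.h.p. this process stops with $|W|\le2nb^{-3}$. If $W_0$ is empty, nothing is added. Otherwise, on reaching size $u=2|W_0|$, the set $W$ would contain at least $2u$ of its own draws. The probability that any such set exists with $1\le u\le2nb^{-3}$ is at most

$$\sum_u\binom nu\binom{mbu}{2u}\Big(\frac un\Big)^{2u}\le\sum_u\Big(\frac{e^3m^2b^2u}{4n}\Big)^u\le\sum_{u\ge1}\Big(\frac{e^3m^2}{2b}\Big)^u=o(1).$$

*Step 4: the abstraction.* Let $\alpha$ consist of the nonempty sets among

$$B_j=I_j\setminus(D\cup W),\qquad B'_j=(I_j\cap D)\setminus W,\qquad W.$$

It has at most $2J+1$ blocks. For a block $C\ne W$, put $t_C=t$ if $C$ is some $B_i$, and $t_C=\ln b$ if $C$ is some $B'_i$. Every $s\in C$ satisfies (7), and $p(s,a,W)\le3/b\le\sigma_j$. Hence

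$$|p(s,a,B'_j)-\mu(I_j\cap D)|\le2\sigma_j,\qquad|p(s,a,B_j)-\mu(I_j\setminus D)|\le(t_C+2)\sigma_j.$$

These are bounds on single coordinates, so they pass to every $q\in Q(C,a)$. With (5) and (6), they give

$$|q(B_j)+q(B'_j)-\mu_j|\le(t_C+4)\sigma_j,\qquad\sum_jq(B'_j)\le2\beta,\qquad q(W)\le3/b.\tag{8}$$

*Step 5: the value bounds.* Put

$$\Phi=\sum_j\mu_j^2,\qquad\Psi=t\sum_j\sigma_j\big|x_j-\tfrac12\big|.$$

Both are $O(\varepsilon)$. Choose one of the two signs, and define on blocks

$$F=\pm\big(V^\pm-H/2\big),\qquad f(B)=\max_{s\in B}\pm\big(R(s)-\tfrac12\big),\qquad z=F-f.$$

For either sign we have $|z|\le H$, and Definition 1 gives

$$z(C)\le\gamma\max_a\max_{q\in Q(C,a)}(qf+qz).\tag{9}$$

Let $f_j=\max_{s\in I_j}\pm(R(s)-\frac12)$, so that $f\le f_j$ on $B_j$ and on $B'_j$. As the rewards are evenly spaced,

$$\sum_j\mu_jf_j=\Phi/2+O(1/n),\qquad|f_j|\le\big|x_j-\tfrac12\big|+O(\varepsilon).$$

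By (5) and (8), it follows that

$$qf\le\Phi/2+\Psi+o(\varepsilon)\ \text{ if }C=B_i,\qquad qf\le O(\varepsilon\ln b)\ \text{ if }C=B'_i.$$

Let $z_1$ be the maximum of $\max\{z,0\}$ over all blocks other than $W$, and let $z_0$ be its maximum over the blocks $B_i$. From (8) and (9) we get $z_1\le O(\varepsilon\ln b)+\gamma z_1+3H/b$, so $z_1=O(\varepsilon\ln b)$ and $\beta z_1=o(\varepsilon)$. Applying (8) and (9) to the blocks $B_i$ now gives

$$z_0\le\gamma(\Phi/2+\Psi+z_0)+o(\varepsilon),\qquad\text{so}\qquad z_0\le\gamma H(\Phi/2+\Psi)+o(\varepsilon).$$

Since $\mu(D)\le\beta$ and $\mu(W)\le2b^{-3}$, we conclude that

$$\mu F=\mu f+\mu z\le\Phi/2+z_0+o(\varepsilon)\le H(\Phi/2+\gamma\Psi)+o(\varepsilon).$$

Adding the results for the two signs gives $\bar G\le H(\Phi+2\gamma\Psi)+o(\varepsilon)$.

Finally, $\Phi/\varepsilon$ and $\Psi/\varepsilon$ are asymptotically Riemann sums, so

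$$\frac{\Phi+2\gamma\Psi}{\varepsilon}\ \longrightarrow\ \int_0^1\big(y+2\sqrt{3\xi}\,\varphi\,y^{-1/2}\big)\ \le\ \eta+\big(1+2\sqrt{1+6\eta}\big)\int_0^1\varphi^{2/3}.$$

As $\eta\to0$, the right-hand side tends to $3\int_0^1\varphi^{2/3}=\frac95(\gamma^2/6)^{1/3}=\kappa/H$. □

### 4.3 Consequences for refinement

We can now return to the effect of splitting many blocks at once.

**Corollary 1.** *Fix $\theta\in(0,1)$. W.h.p. $M(n,b)$ has both of the following properties.*

1. *Some abstraction with $O(1/\varepsilon)$ blocks has gap $o(1)$ at all but $o(n)$ states. Every refinement of it that has at most $(1-\theta)n$ blocks, and at least $\theta n$ states in blocks of size at most $n/b$, has gap at least $c(\theta,\gamma)$ at all but $o(n)$ states.*
2. *Some abstraction $\alpha$ with $o(n)$ blocks satisfies $\bar G_{\alpha'}>\bar G_\alpha>0$ for every proper refinement $\alpha'$ with at most $(1-\theta)n$ blocks.*

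*Proof.* Part 1 follows from Theorem 2, Markov's inequality, and Theorem 1 with $k=b$.

For part 2, consider the abstractions with at most $(1-\theta)n$ blocks. Among those of least mean gap, let $\alpha$ have the most blocks. A proper refinement in this range has more blocks, so its mean gap is strictly larger. By Theorem 2, $\bar G_\alpha=(\kappa+o(1))\varepsilon>0$. By Proposition 4, $\alpha$ has $o(n)$ blocks that are not regular. It has at most $b^{1/3}\ln b=o(n)$ regular ones. □

The even spacing of the rewards is only a convenience. Suppose that they are instead independent and uniform on $[0,1]$, and independent of the transitions. After sorting the states, w.h.p. $\max_s|R(s)-s/n|\le n^{-1/2}\ln n=o(b^{-1/3})$. By contraction, every value bound of every abstraction moves by at most $H$ times this amount. Thus Theorems 1 and 2, Proposition 4 and Corollary 1 hold for these rewards too.

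## 5 Related Work

The closest work is that of Tagorti *et al.* (2013), which followed the discovery of abstraction pathologies in games by Waugh *et al.* (2009). Their Proposition 3 treats a single split in one constructed MDP, and compares gaps at every state. Corollary 1 allows nearly $n$ splits and holds for almost every MDP in our model. Its comparisons concern almost every state, or the mean over states.

For continuous systems, Gracia & Lahijanian (2026) give an example in which interval abstractions built on uniform partitions return trivial bounds at some state, however fine the partitions are. Gracia & Lahijanian (2025) and Schmidt *et al.* (2026) compare interval abstractions with other formats on a given partition. Our lower bounds allow the partition to depend arbitrarily on the MDP, and Theorem 2 is tight in its leading constant. We know of no earlier result of this kind.

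Theorem 2 also bears on the question, raised by Tagorti *et al.*, of how bounded-parameter abstraction relates to the game-based abstraction of Kattenbelt *et al.* (2010). In its discounted form, the latter takes the maximum, or the minimum, of the ordinary Bellman update over the states of a block. If $V^*$ varies by at most $d$ on each block, the maximal error $x$ of either game bound satisfies $x\le d+\gamma x$. This is the usual aggregation argument (Tsitsiklis & Van Roy, 1996). Cutting the range of $V^*$ into $k$ equal parts therefore gives a gap of at most $2H^2/k$. So on $M(n,b)$, a mean gap of $\kappa\varepsilon/2$ takes $O((b/\ln b)^{1/3})$ blocks with games, and w.h.p. $(1-o(1))n$ blocks with intervals. Here $n$ may be arbitrarily large in terms of $b$. This comparison counts blocks only, and a game may store much more information per block.

Several ingredients of our proofs come from elsewhere. The model is an equal-weight variant of the random MDPs known as Garnets, usually traced to Archibald *et al.* (1995). Comparing the number of colourings of a random graph with the probability of a local pattern is a standard method. Its closest use here is by Backhausz & Szegedy (2018), who rule out approximate covering maps from random regular graphs onto fixed weighted graphs. We need, in addition, partitions with up to linearly many blocks, and quantitative control of values. The enlargement of $W_0$ adapts the core constructions used for sparse random graphs, as in Alon & Kahale (1997). Optimizing interval lengths through a density comes from high-resolution quantization (Bennett, 1948).

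## 6 Conclusions

In random MDPs with uniformly spread state rewards and a large branching factor $b$, refinement pathologies need no special construction. About $(b/\ln b)^{1/3}$ blocks already give asymptotically the best mean gap available to any bounded-parameter abstraction that reduces the number of states by a fixed fraction. Within that range, making a fixed share of the state space much finer makes the bounds worse almost everywhere. Allowing larger refinement steps therefore does not guarantee progress, unless a step may restore nearly the whole MDP.

Our results are asymptotic in $b$, and they leave open the smallest branching factor at which the mean gap stays bounded away from zero as $n\to\infty$. The lower bound of Theorem 2 applies to the maximal gap as well, but we have proved the matching upper bound only for the mean. It would also be useful to know how the constant changes with unequal transition weights or action-dependent rewards, and whether structured planning domains show a similar limit.
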